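# The Approximation Error of Knock-Out Tournaments with Adversarial Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the knock-out tournament on $n$ numbers, $n$ a power of two, when an adversary decides every comparison between numbers at most $1$ apart. Acharya, Falahatgar, Jafarpour, Orlitsky, and Suresh [AFJOS16] observed that the winner is within $\log n$ of the maximum, and asked for the best possible guarantee. We answer this question with matching lower and upper bounds.

Suppose first that the pairs are redrawn at random in every round. For every integer $0\le t<\log n$, the worst-case probability that the winner is more than $t$ below the maximum is $\Theta\big(2^{-(t+1)(t+2)/2}\big)$. The constants are absolute, and the bound holds for both non-adaptive and adaptive adversaries. Thus $n-1$ comparisons give constant expected error, but no constant error is guaranteed with probability tending to one. For fixed $t$ and large $n$, no single-elimination bracket chosen in advance lowers this probability by more than a constant factor.

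Suppose instead that the inputs are shuffled once and neighbors are compared from left to right. We construct inputs on which an adaptive adversary forces an error of $\sqrt{2\log n}+\log\log\log n-O(1)$ with probability tending to one, and prove that this is tight up to the additive constant.

## 1 Introduction

### 1.1 Background and motivation

The knock-out tournament is among the most common ways of selecting a maximum. The inputs are paired, the losers are discarded, and the process repeats until one input is left. It takes $n-1$ comparisons and $\log n$ rounds.

In practice, a comparison between two similar items is often unreliable. A human judge may not perceive the difference, and a close game may be fixed. In density estimation, a test between two candidate distributions is informative only when one is much closer to the truth than the other. The *adversarial comparator* model [AFHN15, AFJOS16] covers these situations. A comparison is correct when its inputs differ by more than a threshold, which we take to be $1$, and is otherwise decided by an adversary.

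### 1.2 Knock-out with adversarial comparators

In this model the largest surviving input may drop by $1$ in each round, and the question is how far these losses accumulate. The authors of [AFJOS16] reported simulations suggesting that they exceed $3$ with constant probability. They designed a modified algorithm that makes additional comparisons, and left the performance of the unmodified one as an open question [AFJOS16, Section 5.1].

The answer depends on when the pairs are drawn. With a new draw in each round, the error has a Gaussian-type tail, uniformly in $n$. With a single draw, an adaptive adversary can read the bracket from the first round's queries, and the error grows like $\sqrt{2\log n}$.

### 1.3 Organization

Section 2 describes the model and the two algorithms, and Section 3 compares our results with earlier ones. Section 4 gives lower bounds and a first upper bound. Section 5 determines the error probability when pairs are redrawn, and Section 6 treats a single draw. One proof is deferred to Appendix A.

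## 2 Notation and preliminaries

Logarithms are binary unless written $\ln$, and $n=2^T$ except in Lemma 3. The input is a multiset $\mathcal X$ of $n$ reals with maximum $x^*$. A *query* compares two inputs. If they differ by more than $1$ the larger wins, and otherwise the adversary picks the winner.

The adversary knows the inputs and the algorithm. A *non-adaptive* adversary fixes the winner of every pair beforehand. An *adaptive* adversary may base each answer on the queries made so far. For an algorithm $\mathcal A$ with output $Y$, let
$$\mathcal E_n^{\mathcal A,\mathrm{non}}(t)\qquad\text{and}\qquad \mathcal E_n^{\mathcal A,\mathrm{adpt}}(t)$$
be the largest value of $\Pr(Y<x^*-t)$ over all inputs and all adversaries of the given type. We consider two algorithms.

> **KO – Knock-out**
> **input:** $\mathcal X$
> **while** $|\mathcal X|>1$: shuffle $\mathcal X$, compare positions $(1,2),(3,4),\ldots$, and keep the winners
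> **output:** the remaining input

> **KO-FIX – Knock-out with a fixed bracket**
> **input:** $\mathcal X$
> shuffle $\mathcal X$
> **while** $|\mathcal X|>1$: compare positions $(1,2),(3,4),\ldots$ in this order, and keep the winners in order
> **output:** the remaining input

All shuffles are uniform and independent. KO is the algorithm in the question of [AFJOS16]. Against a non-adaptive adversary the two algorithms have the same output distribution.

**Observation 1.** *It suffices to consider integer inputs.* Let $m=\lfloor t\rfloor+1$ and replace each $x$ by $m-\lceil x^*-x\rceil$. Every legal answer remains legal, the maximum becomes $m$, and every input below $x^*-t$ becomes at most $0$. Hence $\mathcal E_n(t)$ is the largest probability that $Y\le0$, over integer inputs with maximum at least $m$.

**Observation 2.** The winner of a query is at least the larger input minus $1$. Hence the winner of a sub-tournament of $\ell$ rounds is at least its largest input minus $\ell$.

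**Observation 3.** Given the history up to the end of any round, the rest of KO is a run of KO on the survivors against an adaptive adversary.

## 3 Previous and new results

Ajtai, Feldman, Hassidim, and Nelson [AFHN15] noted that knock-out without shuffling can have error $\log n$. They gave a randomized $3$-approximation with $O(n)$ queries. The modified knock-out of [AFJOS16] achieves the same approximation with $n+O(\log^4n)$ queries for a fixed error probability $\epsilon$. That paper also gives a $2$-approximation with $O(n\log\frac1\epsilon)$ queries, and shows that sequential selection, which uses $n-1$ queries, has unbounded error. Algorithms with few rounds were studied in [GKK+20, Tre23]. For KO itself, we know of no earlier bound better than $\log n$.

Random brackets have also been studied in voting theory [FPS11, LW19, Hul19], where outcomes are fixed and a player is judged by how many others it beats. The closest result is Hulett's [Hul19]: a random bracket approximates the best such score with ratio $2^{-\Theta(\sqrt{\log n})}$. This score does not control the distance from $x^*$.

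Our first result (Theorem 8) is that for $0\le t<\log n$ and $m=\lfloor t\rfloor+1$,
$$2^{-m(m+1)/2}\le \mathcal E_n^{\text{KO},\mathrm{non}}(t)\le \mathcal E_n^{\text{KO},\mathrm{adpt}}(t)\le C\cdot2^{-m(m+1)/2},$$
where $C$ is an absolute constant. Our value of $C$ is large, so we also give an explicit bound (Lemma 6). It shows that for every $n$, KO outputs a $12$-approximation with probability above $0.95$. For fixed $t$ and large $n$, the lower bound extends to all brackets chosen in advance (Lemma 3).

Our second result (Theorem 12) is that the worst-case error of KO-FIX against the adaptive adversary is within an additive constant of
$$\theta(n)\stackrel{\rm def}{=}\sqrt{2\log n}+\log\log\log n .$$

| algorithm | queries | approximation with probability $1-\epsilon$ |
|---|---|---|
| modified knock-out [AFJOS16] | $n+O\big(\lceil\frac1\epsilon\ln\frac1\epsilon\rceil^2\log^4n\big)$ | $3$ |
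| knock-out with quick-select [AFJOS16] | $O(n\log\frac1\epsilon)$ | $2$ |
| KO, previous bound [AFJOS16] | $n-1$ | at most $\log n$ |
| KO, Theorem 8 | $n-1$ | $\min\{\log n,\sqrt{2\log(1/\epsilon)}\}\pm O(1)$ |
| KO-FIX, Theorem 12 | $n-1$ | $\theta(n)\pm O(1)$, for fixed $\epsilon$ and large $n$ |

*Table 1: Maximum selection against the adaptive adversary.*

## 4 Simple results

### 4.1 Lower bounds

We use the comparator that favors the smaller input whenever it may. It was used against sequential selection in [AFJOS16].

**Example 1.** The inputs are $0,1,\ldots,m$, once each, and $n-m-1$ copies of $-2$. Whenever two inputs differ by $1$, the smaller wins.

**Lemma 2.** *For $0\le t<\log n$ and $m=\lfloor t\rfloor+1$, $\ \mathcal E_n^{\text{KO},\mathrm{non}}(t)\ge 2^{-m(m+1)/2}$.*

*Proof.* Take Example 1, and view the tournament as a complete binary tree with the inputs placed randomly at its leaves. The subtrees hanging off the path from the root to input $m$ have $n/2,n/4,\ldots,1$ leaves. Suppose that for each $0\le i<m$, input $i$ lies in the one with $n/2^{i+1}$ leaves. Then $m$ loses to $m-1$, which loses to $m-2$, and so on, and the output is $0$. This placement has probability
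$$\prod_{i=0}^{m-1}\frac{n/2^{i+1}}{n-1-i}\ge2^{-m(m+1)/2}.\qquad∎$$

In particular, for all $n\ge16$, KO can miss a $3$-approximation with probability at least $2^{-10}$. This confirms the failure suggested by the simulations of [AFJOS16], on a different input.

Changing the shape of the tournament does not help. A *bracket* is a rooted binary tree whose leaves are labeled bijectively by the input indices. Each internal node compares the winners at its two children.

**Lemma 3.** *Fix $t\ge0$ and let $m=\lfloor t\rfloor+1$. For all sufficiently large $n$, every algorithm $\mathcal A$ that chooses a bracket before its first query, possibly at random, and outputs its winner has $\mathcal E_n^{\mathcal A,\mathrm{non}}(t)\ge2^{-m(m+1)/2}$.*

*Proof.* A caterpillar is a rooted binary tree whose internal nodes form a path starting at the root. Czabarka, Székely, and Wagner [CSW17, Theorem 7] proved that for fixed $k$, in every rooted binary tree with $n$ leaves, the fraction of $k$-sets of leaves that induce a caterpillar is at least
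$$\frac{k!}2\prod_{j=1}^{k-1}(2^j-1)^{-1}-o(1).$$
Take $k=m+1$, and assign the values of Example 1 to the indices at random. Given that $0,\ldots,m$ induce a caterpillar, two of their $k!$ arrangements make $0$ win. The average error probability is therefore at least $\prod_{j=1}^m(2^j-1)^{-1}-o(1)$, which exceeds $2^{-m(m+1)/2}$ for large $n$. Some fixed assignment attains at least the average. ∎

### 4.2 An upper bound independent of $n$

Until the end of Section 5, the algorithm is KO, the adversary is adaptive, and the inputs are integers. Let $h_j(i)$ be the fraction of the $n_j=n/2^j$ survivors of $j$ rounds that are at least $i$.

The analyses in [AFHN15, AFJOS16] rest on a dichotomy. While inputs near the maximum are rare, the maximum is likely to survive. Once they are common, the algorithm can sample one and save it. We use the same dichotomy, but show that nothing needs to be saved. Although the adversary can eliminate all the large inputs, it has to eliminate the much smaller ones at least as fast.

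**Lemma 4.** *$\Pr(Y\le0)\le1-h_0(3)$.*

*Proof.* After $j$ rounds, let $A_j$ be the survivors that are at least $3$, and $B_j$ those that are at most $0$. Let $U=A_j\cup B_j$ and $R_j=|B_j|/|U|$, with $0/0=0$. We show that $R_j$ is a supermartingale.

In round $j+1$, *mark* an element of $U$ if its opponent equals $1$, or if its opponent is in $U$ and it is the first of the two in the shuffle. Let $D$ be the set of marked elements. Each pair contains at most one of them.

A pair with a marked element of $A_j$ is won by an element of $A_j$, so $|A_{j+1}|\ge|D\cap A_j|$. An element of $B_j$ can only beat a $1$ or another element of $B_j$, and in both cases its pair has a marked element of $B_j$. So $|B_{j+1}|\le|D\cap B_j|$. Whatever the adversary does,
$$R_{j+1}\le|D\cap B_j|/|D|.$$
The marking rule treats all elements of $U$ alike. Given its size, $D$ is therefore a uniformly random subset of $U$, and the right side has conditional expectation at most $R_j$. Hence $\Pr(Y\le0)=\mathbb E[R_T]\le R_0\le1-h_0(3)$. ∎

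**Lemma 5.** *For all integers $i\ge3$ and all $\delta>0$,*
$$\Pr\big(Y\le0\text{ and }h_j(i)>\delta\text{ for some }j\big)\le\exp(-\delta2^{i-3}).$$

*Proof.* Applying Observation 3 at the first such $j$, we may assume $h_0(i)>\delta$. Let $\ell=i-3$. If $\ell\ge T$, then $Y\ge3$ by Observation 2.

Otherwise, the first $\ell$ rounds divide the inputs into sub-tournaments of size $2^\ell$. Each round pairs the current sub-tournaments uniformly, regardless of who won them, so this partition is uniformly random. A sub-tournament that contains an input at least $i$ has a winner at least $3$. Thus $\mathbb E[1-h_\ell(3)]\le(1-\delta)^{2^\ell}$. Now apply Lemma 4 to the remaining rounds. ∎

Given $m\ge5$ and $\delta$, write
$$h_j=h_j(m-1),\qquad S_j=\sum_{u<j}h_u,\qquad \tau=\min\{j:h_j(m-2)>\delta\},$$
with $\tau=\infty$ if there is no such $j$. An input at least $m-1$ can only lose to an input at least $m-2$. Hence for $j<\min\{\tau,T\}$,
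$$h_{j+1}=2\xi_jh_j,\quad\text{where }0\le\xi_j\le1\text{ and }\mathbb E[\xi_j\mid\text{first $j$ rounds}]\ge1-\delta.\tag{1}$$

**Lemma 6.** *For $m=\lfloor t\rfloor+1\ge5$ and $0<\delta<\frac12$,*
$$\mathcal E_n^{\text{KO},\mathrm{adpt}}(t)\le\frac{2\delta}{1-2\delta}+\exp(-\delta2^{m-5}).$$
*In particular, $\delta=0.02$ gives $\mathcal E_n^{\text{KO},\mathrm{adpt}}(12)<0.05$.*

*Proof.* Lemma 5 bounds $\Pr(Y\le0,\tau<\infty)$ by the second term. Let $\tau'=\min\{\tau,T\}$. By (1), before time $\tau'$ the conditional expectation of $h_{j+1}-h_j$ is at least $(1-2\delta)h_j$. Also, $h_{\tau'}\le2\delta$ unless $\tau'=0$. Therefore,
$$(1-2\delta)\,\mathbb E[S_{\tau'}]\le\mathbb E[h_{\tau'}-h_0]\le2\delta .$$
Fix a maximum input. If $Y\le0$ and $\tau=\infty$, it is eliminated within $\tau'$ rounds. Its conditional probability of losing in round $j+1$ is at most $h_j$, so this event has probability at most $\mathbb E[S_{\tau'}]$. ∎

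## 5 Knock-out with a new draw in each round

We now show that Example 1 is the worst input, up to a constant factor in the error probability. Additional large inputs make it easier to eliminate the maximum, but they must be eliminated too, and this costs the adversary more than it gains. We first rule out having many of them.

**Lemma 7.** *For all sufficiently large $m$, if at least $8m$ inputs are at least $m$, then $\Pr(Y\le0)\le2^{-m^2}$.*

*Proof.* Let $\delta=2^{-m/2}$ and $\Gamma=2^{-m/4}$. We cover the event $Y\le0$ by three cases.

**Case 1: $\tau<\infty$.** By Lemma 5, this contributes at most $\exp(-2^{m/2-5})$.

**Case 2: $\tau=\infty$ and $S_T\ge\Gamma$.** Let $W_j=2^{(S_j-2h_j)/\delta}$. For $j<\min\{\tau,T\}$, put $y=h_j/\delta\in[0,1]$. By (1), $W_{j+1}/W_j=2^{(3-4\xi_j)y}$. By convexity in $\xi_j$, the conditional expectation of this ratio is at most
$$(1-\delta)2^{-y}+\delta2^{3y}.$$
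This expression is convex in $y$. It equals $1$ at $y=0$, and is at most $1$ at $y=1$ when $\delta\le\frac1{15}$. Hence $W_{\min\{j,\tau\}}$ is a supermartingale, and $W_0\le1$. If $Y\le0$ then $h_T=0$, so in this case $W_T\ge2^{\Gamma/\delta}$. By Markov's inequality, the contribution is at most $2^{-2^{m/4}}$.

**Case 3: $S_T<\Gamma$.** Let $a_j$ be the number of survivors of $j$ rounds that are at least $m$, and let
$$V_j=(\Gamma-S_j)^{a_j}\,\mathbf 1\{S_j<\Gamma\}.$$
We show that $V_j$ is a supermartingale. Condition on the first $j$ rounds, which determine $g=\Gamma-S_{j+1}$. If $g\le0$ then $V_{j+1}=0$, so assume $0<g\le1$.

Fix $k$ of the $a_j$ survivors. For all of them to lose, their opponents must lie outside this set and be at least $m-1$. Let $N=n_jh_j$. The event is impossible if $N<2k$, and otherwise has probability at most
$$\prod_{u=0}^{k-1}\frac{N-k-u}{n_j-1-2u}\le\prod_{u=0}^{k-1}\frac{N-1-2u}{n_j-1-2u}\le h_j^k .$$
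So $Z=a_j-a_{j+1}$ satisfies $\mathbb E\binom Zk\le\binom{a_j}kh_j^k$, and
$$\mathbb E[V_{j+1}]=g^{a_j}\sum_k\mathbb E\binom Zk\Big(\frac1g-1\Big)^k\le g^{a_j}\Big(1+\frac{h_j}g\Big)^{a_j}=V_j .$$
If $Y\le0$ and $S_T<\Gamma$, then $V_T=1$. The contribution is therefore at most $V_0\le\Gamma^{8m}=2^{-2m^2}$.

For large $m$, the three contributions add up to at most $2^{-m^2}$. ∎

**Theorem 8.** *There is an absolute constant $C$ such that for all $n=2^T$ and $0\le t<\log n$, with $m=\lfloor t\rfloor+1$,*
$$2^{-m(m+1)/2}\le \mathcal E_n^{\text{KO},\mathrm{non}}(t)\le \mathcal E_n^{\text{KO},\mathrm{adpt}}(t)\le C\cdot2^{-m(m+1)/2}.$$
*For $t\ge\log n$, both error probabilities are zero.*

*Proof.* By Lemma 2 and Observation 2, only the upper bound remains. Let $P_m(T)$ be the largest value of $\Pr(Y\le0)$ for $2^T$ integer inputs, at least one of which is at least $m$. Let $P_m=\sup_TP_m(T)$. Define $Q_m$ like $P_m$, but with at least two inputs that are at least $m$. We derive a recursion for large $m$, in which all implied constants are absolute.

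Call an input *high* if it is at least $m-2$. If there are at least $8m$ high inputs, Lemma 7 gives $\Pr(Y\le0)\le2^{-(m-2)^2}$. Assume there are fewer.

A *clash* is a query between two high inputs in a round that starts with at least $2^m$ survivors. A given pair meets in the round with $2^r$ survivors with probability at most $1/(2^r-1)$. Two distinct given pairs meet in the rounds with $2^r$ and $2^{r'}$ survivors with probability at most $1/((2^r-3)(2^{r'}-3))$, whether or not $r=r'$. Summing over pairs and over $r,r'\ge m$,
$$\Pr(\text{at least one clash})=O(m^22^{-m}),\qquad\Pr(\text{at least two clashes})=O(m^44^{-m}).$$

Let $\sigma$ be the round in which the last input that is at least $m$ is eliminated. If $\sigma$ exists, an input equal to $m-1$ survives it. For $Y\le0$, at least $m-1$ further rounds are needed. So $Y\le0$ implies the event $E$ that $\sigma$ exists and starts with at least $2^m$ survivors. On $E$, every elimination of an input at least $m-1$, up to and including round $\sigma$, is a clash. In each bound below we apply Observation 3 at the end of round $\sigma$.

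If two inputs are at least $m$, then $E$ requires two clashes. Hence
$$Q_m\le2^{-(m-2)^2}+O(m^44^{-m})P_{m-1}.\tag2$$

To bound $P_m(T)$, we consider two cases.

* **At least three inputs are at least $m-1$.** On $E$, either two of them survive round $\sigma$ and there has been a clash, or two have been eliminated and there have been two clashes. So
$$\Pr(Y\le0)\le O(m^22^{-m})Q_{m-1}+O(m^44^{-m})P_{m-1}.$$
* **At most two inputs are at least $m-1$.** On $E$ there are exactly two, and they meet in round $\sigma$. So
$$\Pr(Y\le0)\le\sum_{r=m}^T\frac{P_{m-1}(r-1)}{2^r-1}.$$

Combining these bounds with (2) for $m-1$,
$$P_m(T)\le\max\left\{\sum_{r=m}^T\frac{P_{m-1}(r-1)}{2^r-1},\ \ O\Big(2^{-(m-3)^2}+m^44^{-m}P_{m-1}+m^68^{-m}P_{m-2}\Big)\right\}.\tag3$$

To solve (3), let $w_m=2^{-m(m+1)/2}$ and $\phi(u)=\prod_{i=1}^u(1-2^{-i})^{-1}$, so that $1\le\phi(u)<4$. Since $\phi(0)=1$ and $\phi(u)-\phi(u-1)=2^{-u}\phi(u)$,
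$$\sum_{v=0}^u2^{-v}\phi(v)=\phi(u).$$
Fix a large $m_0$. Let $C_m=1/w_{m_0}$ for $m\le m_0$, and $C_m=C_{m-1}/(1-2^{-m})$ for $m>m_0$. We prove by induction on $m$ that
$$P_m(T)\le C_mw_m\phi(T-m)\qquad\text{for all }T\ge m.$$
Recall that $P_m(T)=0$ for $T<m$. For $m\le m_0$ the claimed bound is at least $1$. For $m>m_0$, the first term in (3) is at most
$$\frac{C_{m-1}w_{m-1}2^{-m}}{1-2^{-m}}\sum_{v=0}^{T-m}2^{-v}\phi(v)=C_mw_m\phi(T-m).$$
Since $w_{m-1}=2^mw_m$ and $w_{m-2}=2^{2m-1}w_m$, the second term is $O(m^62^{-m})\,C_mw_m$. The implied constant does not depend on $m_0$, so this is at most $C_mw_m$ when $m_0$ is large enough. The induction is complete, and the theorem follows because $C_m\le4/w_{m_0}$ for all $m$. ∎

Integrating over $t$ shows that $\mathbb E[x^*-Y]$ is bounded by an absolute constant.

## 6 Knock-out with a single draw

### 6.1 Possible winners

The first-round queries of KO-FIX reveal the bracket. We therefore study an adversary that knows it.

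Place integer inputs at the leaves of a complete binary tree. For a node $v$, let $M(v)$ be the largest input below $v$, and $L(v)$ the smallest value that the adversary can make win at $v$. Computing possible winners from the leaves upward is a standard method, see for example [RW09]. In our model the result has a simple form.

**Lemma 9.** *The values that can win at $v$ are exactly the integers in $[L(v),M(v)]$. If the children of $v$ have intervals $[L_1,M_1]$ and $[L_2,M_2]$ with $L_1\le L_2$, then*
$$L(v)=\begin{cases}L_2-1&\text{if }L_1<L_2\text{ and }M_1\ge L_2-1,\\ L_2&\text{otherwise.}\end{cases}$$
*In particular, $L(v)\ge\min\{L_1,L_2\}$ and $L(v)\ge\max\{L_1,L_2\}-1$.*

*Proof.* We use induction on the height. The adversary controls the two subtrees independently. Every value of the second child can beat $L_1$, and a value of the first child can win exactly when it is at least $L_2-1$. So the possible winners are the integers in
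$$[L_2,M_2]\cup[\max\{L_1,L_2-1\},M_1].$$
The second interval is either empty or starts at $L_2-1$ or $L_2$, and the claims follow. ∎

### 6.2 Upper bound

The two terms of $\theta(n)$ have different sources. The number of inputs cannot grow quickly from each value to the next, and this gives $\sqrt{2\log n}$. Afterwards, each further unit of error roughly squares the number of rounds the adversary needs, and this gives $\log\log T$.

**Lemma 10.** *Place any $n=2^T$ integer inputs at the leaves in random order. Then $L(\mathrm{root})\ge x^*-\theta(n)-12$ with probability $1-o(1)$, uniformly over the inputs.*

*Proof.* Assume $x^*=0$. Let $N(i)$ be the number of inputs that are at least $-i$, and let $k=\lceil\sqrt{2T}\rceil$.

Suppose first that $N(1)\le2^{k/2}$. With probability at least $1-2^{-k/2}$, the subtree of height $T-k$ containing a fixed maximum has no other input that is at least $-1$. The maximum then wins this subtree, and $L(\mathrm{root})\ge-k$.

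Now suppose that $N(1)>2^{k/2}$. There is an $i\in\{1,\ldots,k\}$ with $N(i+1)/N(i)\le2^{k+1-i}$, as otherwise $N(k+1)>2^{k(k+1)/2}\ge n$. Let
$$p=N(i)/n,\qquad q=N(i+1)/n,\qquad g=\lceil\log(q/p)\rceil\le k+1-i .$$
Color an input *green* if it is at least $-i$, *red* if it equals $-i-1$, and *white* otherwise.

We compute probabilities as if the leaves were colored independently, with probabilities $p$, $q-p$, and $1-q$. The true coloring is this one conditioned on the three counts being equal to their means. That is the most likely of at most $(n+1)^2$ count vectors. So returning to the true coloring multiplies any probability by at most $(n+1)^2$.

Let $j_0=\max\{0,\lfloor\log\frac1{2q}\rfloor\}$. Then $\frac1{4q}\le2^{j_0}\le\frac1q$ and $(2^{j_0}-1)q\le\frac12$. A node of height $j_0$ is *safe* if it has a green leaf and no red leaf. Green always beats white, so a safe node has $L\ge-i$. A node is safe with probability at least
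$$2^{j_0}p(1-q)^{2^{j_0}-1}\ge\frac p{8q}\ge2^{-g-3}.$$
A node of height $j_1=j_0+g+7$ is *good* if it has a safe descendant. It fails to be good with probability at most $e^{-16}$, and a good node has $L\ge-i-g-7\ge-k-8$. Since $j_1\le\log\frac1p+8$, the number of remaining rounds is
$$R=T-j_1\ge\log N(i)-8\ge k/2-8 .$$

At height $j_1$, let $D(v)=0$ if $v$ is good and $D(v)=\infty$ otherwise. At higher nodes, define $D$ from the children's values by
$$D(v)=\min\big\{\max\{D_1,D_2\},\ \min\{D_1,D_2\}+1\big\}.$$
Then $D$ depends only on the colors, and $L(v)\ge-k-8-D(v)$ by Lemma 9.

Let $f_j(d)=-\log\Pr(D(v)\ge d)$ for $v$ of height $j_1+j$. For $d\ge1$, the event $D(v)\ge d$ requires $D\ge d$ at one child and $D\ge d-1$ at the other. So $f_{j+1}(d)\ge f_j(d)+f_j(d-1)-1$, and
$$f_j(d)\ge16-j+\sum_{u<j}f_u(d-1).\tag4$$

Let $u_d=4\cdot2^{2^{d-1}}$, so that $u_1=8$ and $u_{d+1}=u_d^2/4$. We claim that $f_j(d)\ge j$ for $j\le u_d$. For $d=1$ this follows from (4). Suppose it holds for $d$. If $j\le u_d$, then $f_j(d+1)\ge f_j(d)\ge j$. If $u_d<j\le u_{d+1}$, then (4) gives $f_j(d+1)\ge u_d^2/2-j\ge j$. This proves the claim.

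Take $d=\lceil\log\log T\rceil+1$, so that $u_d\ge T$. Two more applications of (4) give
$$f_R(d+2)\ge\binom R3-\binom R2-R=\Omega(T^{3/2}).$$
Since $(n+1)^22^{-\Omega(T^{3/2})}\to0$, under the true coloring $D(\mathrm{root})\le d+1$ with probability $1-o(1)$. Finally, $k+d+9\le\theta(n)+12$. ∎

### 6.3 A matching construction

We use the values $0,1,\ldots,K$, each much rarer than the one before. Value $i$ becomes common in subtrees about $g_i$ rounds after value $i-1$ does. During those rounds, the adversary arranges for a copy of $i$ to lose to an $i-1$, that one to lose to an $i-2$, and so on. Descending all the way to $0$ would need $g_i\approx i$. We shorten the gaps by about $\log\log K$, since the last steps of one descent can be completed while the next descent is under way.

For a large integer $K$, let
$$G=\lceil\sqrt K\rceil,\qquad s=\lfloor\log\log K\rfloor-4,\qquad g_i=\max\{i-s+7,\,G\},\qquad r_i=g_1+\cdots+g_i,$$
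with $r_0=0$. Let $\mu$ be the distribution on $\{0,\ldots,K\}$ with $\mu(x\ge i)=2^{-r_i}$. The following lemma is proved in Appendix A.

**Lemma 11.** *Let the leaves be independent with distribution $\mu$, and let $v$ have height at least $r_K+23K$. Then $\Pr(L(v)=0\text{ and }M(v)=K)\to1$ as $K\to\infty$, uniformly in the height.*

**Theorem 12.** *As $n\to\infty$ through powers of two,*
$$\mathcal E_n^{\text{KO-FIX},\mathrm{adpt}}\big(\theta(n)-40\big)\to1\qquad\text{and}\qquad\mathcal E_n^{\text{KO-FIX},\mathrm{adpt}}\big(\theta(n)+12\big)\to0 .$$
*Both statements also hold if the adversary is told the shuffle in advance.*

*Proof.* The second statement follows from Lemma 10 and Observation 1.

For the first, let $K=\lfloor\theta(n)\rfloor-39$. For large $n$ we have $K\ge\sqrt T$, so $s\ge\log\log T-6$ and $K-s+33\le\sqrt{2T}$. Also,
$$r_K\le\frac{K(K+1)}2+(7-s)K+(G+s)^2,$$
and $(G+s)^2\le2K$. Hence
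$$r_K+23K+1\le\frac{K^2}2+(33-s)K\le\frac{(K-s+33)^2}2\le T .$$

Draw the $n$ leaves independently from the distribution whose distribution function is the square root of that of $\mu$. The adversary answers the first round correctly, so the $n/2$ winners are independent with distribution $\mu$. It now knows the bracket, and makes the smallest possible value win the remaining $T-1$ rounds. By Lemma 11, with probability $1-o(1)$ the maximum is $K$ and the output is $0$.

Given the multiset of leaves, their order is uniformly random. Some fixed multiset therefore yields error $K>\theta(n)-40$ with probability $1-o(1)$ over the shuffle. ∎

Lemma 3 shows that the balanced shape is essentially optimal against a non-adaptive adversary. We do not know whether it remains so when the adversary knows the bracket.

**Open Question 13.** Is there a distribution over brackets whose error is $o(\sqrt{\log n})$ with high probability on every input, even when the adversary is told the bracket?

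## A Proof of Lemma 11

Throughout, $K$ is sufficiently large. For a node of height $j$, let $H_j(i)=\Pr(L\ge i)$ and $F_j(i)=1-H_j(i)$. For $1\le i\le K$, define
$$\eta_j(i)=4\cdot2^{-g_i}\,\psi(j-1-r_{i-1}),\qquad\text{where }\psi(z)=2^ze^{-2^z}.$$
For $i>K$ we have $H_j(i)=0$, and we set $\eta_j(i)=0$. Since $\psi(z)\le2\int_{2^{z-1}}^{2^z}e^{-y}\,dy$,
$$\sum_{z\in\mathbb Z}\psi(z)\le2.\tag5$$

**Lemma 14.** *For $j\ge0$ and $1\le i\le K$,*
$$H_{j+1}(i)\le H_j(i)^2+2H_j(i+1)+\eta_j(i),\tag6$$
$$F_{j+1}(i)\ge F_j(i)\,F_j(i+1)\,\big(1+H_j(i)-H_j(i+1)-\eta_j(i)\big).\tag7$$

*Proof.* Write $F=F_j(i)$, $H=H_j(i)$, $\Phi=F_j(i+1)$, and $\pi=\Phi-F=H-H_j(i+1)$. Let $\rho=\Pr(M<i-1)$ at height $j$.

By Lemma 9, a parent has $L<i$ in exactly two situations. Either both children have $L<i$, or one has $L=i$ while the other has $L<i$ and $M\ge i-1$. Since $M<i-1$ implies $L<i$,
$$F_{j+1}(i)=F^2+2\pi(F-\rho).$$

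We have $\pi\le\Phi-\Phi F=\Phi H$ and $H\le\Pr(M\ge i)\le2^{j-r_i}$. The value $i-1$ has probability at least $2^{-r_{i-1}-1}$ under $\mu$, so
$$\rho\le\Pr(M<i)\,\big(1-2^{-r_{i-1}-1}\big)^{2^j}\le F\exp\big(-2^{j-1-r_{i-1}}\big).$$
Together these give $2\pi\rho\le F\Phi\,\eta_j(i)$. Hence
$$F_{j+1}(i)\ge F\big(\Phi+\pi-\Phi\,\eta_j(i)\big),$$
which implies (7). It also implies (6), because $1-F(\Phi+\pi)=H^2+2FH_j(i+1)$. ∎

A *window* is a set of $G$ consecutive integers. For a nonnegative sequence $y=(y_j)_{j\ge0}$, extended by zero to negative $j$, let $\|y\|$ be the supremum of its sums over windows. We bound $\|H(i)\|$ first for large values $i$ and then for small ones.

**Lemma 15.** *For $s\le i\le K$, $\ \|H(i)\|\le\frac14\,2^{-(i-s)}$.*

*Proof.* Iterating (6),
$$H_j(i)\le2^jH_0(i+j)+\sum_{u=0}^{j-1}2^u\eta_{j-1-u}(i+u)+\sum_{u=0}^{j-1}2^uH_{j-1-u}(i+u)^2 .$$
We sum this over $j$ in a window. We argue by induction on the right end of the window, for all $i\ge s$ at once, starting from windows of negative integers. Let $b=2^{-(i-s)}\le1$.

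* For $i+j\le K$, we have $r_{i+j}\ge g_{i+j}+j\ge i-s+7+2j$. So the first term is at most $b\,2^{-7-j}$, and its sum is at most $b/64$.
* The $u$th summand of the second term is at most $\frac b{32}\psi(j-2-u-r_{i+u-1})$. The quantity $u+r_{i+u-1}$ grows by more than $G$ when $u$ grows by one. So the arguments of $\psi$ are distinct as $j$ ranges over the window and $u$ varies. By (5), the sum is at most $b/16$.
* The third term involves only windows that end earlier. By induction, its sum is at most $\sum_{u\ge0}2^u(b\,2^{-u}/4)^2\le b/8$.

The total is less than $b/4$. ∎

**Lemma 16.** *For $1\le i<s$, $\ \|H(i)\|\le K^{1/4}$.*

*Proof.* Let $\gamma_j(i)=-\ln F_j(i)\ge H_j(i)$. By Lemma 15, $H_j(s)\le\frac14$, so $\gamma_j(s)\le2H_j(s)$ and $\|\gamma(s)\|\le1$. We show that for $1\le i<s$ and $1\le B\le G/8$,
$$\|\gamma(i+1)\|\le B\quad\Longrightarrow\quad\|\gamma(i)\|\le64B^2.\tag8$$

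Write $\gamma_j=\gamma_j(i)$. For $0\le\pi\le1$ and $0\le\eta\le\frac12$, we have $\ln(1+\pi-\eta)\ge\pi/2-2\eta$. Also, $H_j(i)=1-e^{-\gamma_j}\ge\frac12\min\{\gamma_j,1\}$. Taking logarithms in (7) therefore gives
$$\gamma_{j+1}\le\gamma_j-\tfrac14\min\{\gamma_j,1\}+\alpha_j,\qquad\text{where }\alpha_j=\tfrac32\gamma_j(i+1)+2\eta_j(i).\tag9$$
By (5), $\|\alpha\|\le\frac32B+16\cdot2^{-G}\le2B$. Note also that $\gamma_0\le1$.

We first bound each $\gamma_j$. Suppose $\gamma_j>1$, and let $j-\ell$ be the last earlier index at which $\gamma$ is at most $1$. By (9) and $B\le G/8$,
$$\gamma_j\le1+2B\Big(1+\frac{\ell-1}G\Big)-\frac{\ell-1}4\le3B .$$
So $\gamma_j\le3B\min\{\gamma_j,1\}$ for all $j$. Next, summing (9) over a window of nonnegative indices gives
$$\tfrac14\sum_j\min\{\gamma_j,1\}\le3B+2B.$$
The two bounds yield $\|\gamma(i)\|\le60B^2$, proving (8).

Starting from $B=1$ and applying (8) repeatedly, we get $\|\gamma(i)\|\le64^{2^{s-i}-1}$. Since $2^{s-1}\le\frac1{32}\log K$, all these bounds are at most $K^{1/4}\le G/8$. Thus every application of (8) is valid, and the lemma follows. ∎

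We now prove Lemma 11. For $a\ge1$, let $\Lambda_j(a)=\sum_{i=a}^K3^{i-a}H_j(i)$. For $j\ge r_K+K$, every $\eta_j(i)$ is at most $4\psi(K)$, which is doubly exponentially small in $K$. For such $j$, (6) and the inequality $H_j(i)\le H_j(a)$ for $i\ge a$ give
$$\Lambda_{j+1}(a)\le\Big(H_j(a)+\frac23\Big)\Lambda_j(a)+2^{-K}.\tag{10}$$

First take $a=s$. By Lemma 15, the factor in (10) is at most $\frac{11}{12}$. Since $\Lambda_j(s)\le3^K$ always, and $3(11/12)^{21}<\frac12$,
$$\Lambda_j(s)\le13\cdot2^{-K}\qquad\text{for all }j\ge r_K+22K .$$

By Lemma 16, the window starting at $r_K+22K$ contains a $j$ with $\sum_{i=1}^{s-1}H_j(i)\le sK^{-1/4}$. For this $j$,
$$\Lambda_j(1)\le\beta\stackrel{\rm def}{=}3^s\big(sK^{-1/4}+13\cdot2^{-K}\big),$$
and $\beta\to0$ because $3^s\le\log^2K$.

Now take $a=1$ in (10). We have $H_j(1)\le\Lambda_j(1)$ and $12\cdot2^{-K}\le\beta\le\frac14$. So $\Lambda_j(1)\le\beta$ implies $\Lambda_{j+1}(1)\le\frac{11}{12}\beta+2^{-K}\le\beta$. It follows that at every height $j\ge r_K+23K$,
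$$\Pr(L\ne0)=H_j(1)\le\beta\qquad\text{and}\qquad\Pr(M\ne K)=\big(1-2^{-r_K}\big)^{2^j}\le\exp\big(-2^{23K}\big).$$
Both bounds tend to zero. ∎
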